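# Overcrowding of energy levels in the crossover from Wigner to Poisson statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the Rosenzweig–Porter model $H=A+\lambda G/N$ at fixed $\lambda>0$. The matrix $G$ belongs to the Gaussian orthogonal ($\beta=1$) or unitary ($\beta=2$) ensemble. The matrix $A$ is diagonal with independent entries, whose common density is bounded, and is positive and Hölder continuous near the energies considered. We find the logarithmic asymptotics of the probability that a window of $L$ mean spacings holds at least $n$ levels, when $L$ is bounded below, $n/L\to\infty$ and $N\ge n^3$.

For fixed $L$ this probability is $\exp[-\frac\beta4n^2\log\log n+O(n^2)]$, which matches neither the Poisson nor the Wigner–Dyson law, and we compute the term of order $n^2$. The event is produced by about $\beta n^2/(4\log n)$ diagonal entries gathering near the window. For $L=O(\sqrt{\log n})$ the exponent is a ratio of complete elliptic integrals. For wider windows it is determined by a semicircle law, and it takes the Poisson value once $L\ge4\Lambda\sqrt n$, where $\Lambda$ is the renormalized coupling constant. We also find the size of the densest cluster of levels in a typical spectrum.

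## 1 Introduction

Two laws organize the study of quantum spectra. The levels of a classically chaotic system are expected to repel each other like the eigenvalues of a Gaussian random matrix [1]. Those of an integrable system are expected to form a Poisson process [2]. Systems of mixed type call for an ensemble lying between the two, and a standard choice is that of Rosenzweig and Porter [3],

$$H=A+\lambda N^{-\alpha}G. \tag{1.1}$$

Here $G$ is an $N\times N$ Gaussian matrix, and $A$ is diagonal with independent entries of density $\nu$. The local statistics are Poissonian for $\alpha>1$ [4] and of Wigner–Dyson type for $1/2<\alpha<1$ [5].

The crossover takes place at $\alpha=1$, and its two-point function has been studied extensively [6, 7, 8]. Datta and Kunz [9] expressed the generating function of the $n$-point correlations through finitely many integrals, for every $n$ and both symmetry classes. They concluded that the unfolded correlations at an energy $e_0$ depend only on $\beta$ and on the renormalized coupling constant $\Lambda=\lambda\nu(e_0)$. The number of integrals grows with $n$, and their formula does not show how the correlations behave when $n$ is large. In probabilistic terms, how likely is it that $n$ levels crowd into a window of $L$ mean spacings?

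The answer is known at the two ends of the crossover. For fixed $L$ the Poisson probability is $\exp[-n\log n+O(n)]$. For the Wigner–Dyson process, Holcomb and Valkó [10] proved that it is $\exp[-\frac\beta2n^2\log n+O(n^2)]$. When $n$ is proportional to $L$, the Wigner–Dyson probability was predicted by Dyson [11] and by Fogler and Shklovskii [12], and established in [13].

For the crossover itself, the best bound we know of is the Poisson-type estimate $(CL)^n/n!$ given by the generalized Minami inequality [14]. Counting statistics of (1.1) have been computed with replicas for $1/2<\alpha<1$ [15, 16], but in windows whose mean number of levels grows with $N$.

We take $\alpha=1$ and $\beta=1$ or $2$, and assume that $\nu$ is bounded, and positive and Hölder continuous near $e_0$. Let $\mathcal N$ be the number of levels in the window. We prove that for fixed $L$, as $n\to\infty$ and uniformly in $N\ge n^3$,

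$$-\log\mathbb P(\mathcal N\ge n)=\frac\beta4\,n^2\Big[\log\log n+\log\frac{256\,\Lambda^2}{\beta L^2}-2+o(1)\Big]. \tag{1.2}$$

The leading term is the same for every $\Lambda>0$.

The double logarithm has a simple heuristic explanation. Gathering $M$ diagonal entries within about $\sqrt M$ spacings of the window costs $\frac12M\log M$ in the exponent. These entries then form a Gaussian matrix whose density of levels is of order $\sqrt M$. Compressing $n$ of its levels into the window costs about $\frac\beta2n^2\log(n/\sqrt M)$. The sum is smallest for $M\approx\beta n^2/(4\log n)$.

Theorem 1 treats all windows with $L$ bounded below and $L=O(\sqrt{\log n})$. It also identifies the number of diagonal entries that gather. Theorem 2 treats $\sqrt{\log n}\ll L\ll n$ and locates the return to the Poisson exponent. Theorem 3 concerns an energy interval on which the same assumptions hold. There the most crowded window of width of order $1/N$ holds about $2\sqrt{\log N/(\beta\log\log\log N)}$ levels, compared with $\log N/\log\log N$ for independent levels.

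We do not use Grassmann integrals. The main step is a two-sided comparison of $H$ with a Gaussian matrix of variable size $M$, with errors independent of $N$. It relies on two tools from the theory of Dyson's Brownian motion: the method of characteristics [4, 17], which is applied to spectral gaps in [18], and the monotonicity of the spacings exploited by Tsai [19]. The Gaussian matrix is then treated as a Coulomb gas. The splitting of its energy is standard (see [20]), and the charge distributions we use are those of [11, 12, 21].

## 2 Reduction to a Gaussian matrix

### 2.1 Notation and assumptions

Let $G_M$ be the $M\times M$ real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrix with density proportional to $\exp(-\frac\beta4\operatorname{tr}G_M^2)$. Its off-diagonal entries have mean square modulus one. Throughout,

$$H=A+\frac\lambda NG,$$

where $\lambda>0$ is fixed and $G=G_N$ is independent of $A$. The density $\nu$ is bounded, and is positive and Hölder continuous in a neighbourhood of $e_0$.

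Write $\#(B;J)$ for the number of eigenvalues of $B$ in $J$. Let $\mathcal N$ count the eigenvalues of $H$ in the closed interval of length $L/(N\nu(e_0))$ centred at $e_0$. After rescaling,

$$X=\frac N\lambda(H-e_0)=D+G,\qquad \mathcal N=\#(X;I),\qquad I=[-h,h],\qquad h=\frac L{2\Lambda}. \tag{2.1}$$

The entries $d_j$ of $D$ have density $q(x)/N$, where $q(x)=\lambda\nu(e_0+\lambda x/N)$. With $\kappa=\lambda\sup\nu$, our assumptions give

$$q\le\kappa,\qquad \sup_{R>0}\Big|\int_{|x|>R}\frac{q(x)}x\,dx\Big|\le C,\qquad q(x)\ge\frac\Lambda2\ \text{ for }|x|\le cN. \tag{2.2}$$

The positive constants $c,C$ may change from line to line, but never depend on $N$ or $n$. They can be chosen uniformly for $e_0$ in a compact interval near which $\nu$ is positive and Hölder continuous. The symbol $\|\cdot\|_2$ denotes the Hilbert–Schmidt norm.

We shall compare $\mathbb P(\mathcal N\ge n)$ with

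$$\Pi_M(n,h)=\mathbb P\big(\#(G_M;[-h,h])\ge n\big),\qquad \Pi^*_M(n,h)=\mathbb P\big(\exists x:\ \#(G_M;[x-h,x+h])\ge n\big).$$

### 2.2 Elimination of the distant levels

Given $R$, call the index $j$ *inner* if $|d_j|\le R$, and let $M_R$ be the number of inner indices. Decompose $X$ accordingly:

$$X=\begin{pmatrix}X_{\rm in}&W^*\\ W&Y\end{pmatrix},\qquad X_{\rm in}=D_{\rm in}+G_{\rm in},\qquad \Sigma(x)=W^*(Y-x)^{-1}W.$$

Given $D$, the matrices $G_{\rm in}$, $W$ and $Y$ are independent.

Suppose that $Y$ has no eigenvalue in $I$. For $x\in I$ the matrix $X-x$ is congruent to $(X_{\rm in}-x-\Sigma(x))\oplus(Y-x)$. Hence

$$\mathcal N=\#\big(X_{\rm in}-\Sigma(h);(-\infty,h]\big)-\#\big(X_{\rm in}-\Sigma(-h);(-\infty,-h)\big).$$

The function $\Sigma$ is nondecreasing on $I$, and $\Sigma(h)-\Sigma(-h)=2hW^*Q^2W$ with $Q=(Y^2-h^2)^{-1/2}$. Therefore

$$\#\big(X_{\rm in}-\Sigma(0);I\big)\ \le\ \mathcal N\ \le\ \#\big(X_{\rm in}-\Sigma(-h);[-h,\,h+2h\|QW\|^2]\big). \tag{2.3}$$

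We need two further facts, both proved in Appendix B. The first says that a gap in the diagonal survives the perturbation, whatever the size of the matrix.

**Lemma 1.** *Let $R$ be sufficiently large. Let $D'$ be a real diagonal matrix of any size, with distinct entries of modulus at least $R$. Suppose that $s_1=\operatorname{tr}D'^{-1}$ and $s_2=\operatorname{tr}D'^{-2}$ satisfy $|s_1|\le R/100$ and $s_2\le(\log R)^{-2}$. Let $Y$ be the sum of $D'$ and the Gaussian matrix of the same size. Then, with probability at least $1-e^{-cR^2}$, for all $|x|\le R/20$,*

$$\|(Y-x)^{-1}\|\le\frac{15}R,\qquad \operatorname{tr}(Y-x)^{-2}\le30s_2,\qquad |\operatorname{tr}(Y-x)^{-1}|\le|s_1|+1+Rs_2 .$$

The second says that a deterministic deformation never favours crowding.

**Lemma 2.** *Let $B$ be a fixed matrix in the symmetry class of $G_M$. The probability that some interval of length $2h$ contains at least $n$ eigenvalues of $B+G_M$ is at most $\Pi^*_M(n,h)$.*

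From now on $s_1$ and $s_2$ are the sums of $d_j^{-1}$ and $d_j^{-2}$ over the indices with $|d_j|>R$.

### 2.3 The upper bound for finite matrix size

Let $R\ge20h$ be sufficiently large, and put $h_+=h(1+1/\log R)$. We claim that for every $N$ and every set $\mathcal S$ of integers,

$$\mathbb P(\mathcal N\ge n,\ M_R\in\mathcal S)\le e^{-R^2/\log^3R}+\sum_{M\in\mathcal S,\ M\ge n}\frac{(2\kappa R)^M}{M!}\,\Pi^*_M(n,h_+). \tag{2.4}$$

For any function with $|\phi|\le1$, independence gives $\mathbb E\exp\sum_j\phi(d_j)\le\exp\int(\phi+\phi^2)q$. By (2.2), each of $e^{M_R}$, $e^{R^2s_2}$ and $e^{\pm Rs_1}$ therefore has mean at most $e^{CR}$. Outside an event of probability $\exp(-cR^2/\log^2R)$, we thus have $M_R\le R^2/\log^2R$, and the hypotheses of Lemma 1 hold.

The conclusion of that lemma gives $\|Q\|\le15/R$ and $\|Q\|_2^2\le30/\log^2R$. Applying (A.1) with $t=R/\log R$, we get

$$\|QW\|^2\le C/\log^2R\le1/\log R.$$

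The events discarded so far have total probability at most $e^{-R^2/\log^3R}$, and they depend only on $D$, $Y$ and $W$.

Now condition on these three matrices. Use the right half of (2.3), and Lemma 2 with $B=D_{\rm in}-\Sigma(-h)$. Since $\mathbb P(M_R=M)\le(2\kappa R)^M/M!$, we obtain (2.4).

### 2.4 The lower bound for finite matrix size

Let $M$ be sufficiently large, with $20h\le M\le cN$, and let $0<\tau\le c\sqrt M$. Put

$$h_-=\frac h{\sqrt{1+\tau^2}},\qquad u=-\log\Pi_M(n,h_-).$$

We claim that

$$\mathbb P(\mathcal N\ge n)\ge\Big(\frac{c\tau}{\sqrt M}\Big)^M\Big[\tfrac12e^{-(\sqrt u+C\sqrt M)^2}-e^{-cM^2/\tau^2}\Big]. \tag{2.5}$$

Take $R=M$. Condition on the inner indices being $1,\dots,M$ and on the values $d=(d_1,\dots,d_M)$. The conditional law of $(G_{\rm in},W,Y)$ does not depend on $d$. The remaining $d_j$ are independent, with density $q(x)/(N(1-p_0))$ on $|x|>M$, where $p_0\le2\kappa M/N\le1/2$. By (2.2), $\mathbb Es_2\le C/M$ and $\mathbb Es_1^2\le C$.

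Fix $\delta>0$ and let $M$ be large. By Markov's inequality and Lemma 1, with probability at least $1-\delta/2$,

$$\|Y^{-1}\|\le15/M,\qquad \operatorname{tr}Y^{-2}\le C_\delta/M,\qquad |\operatorname{tr}Y^{-1}|\le C_\delta.$$

By (A.1) and (A.2), after enlarging $C_\delta$, the event

$$\mathcal G:\qquad \|Y^{-1}\|\le\frac{15}M,\qquad \|\Sigma(0)\|_2^2\le C_\delta M,\qquad \|Y^{-1}W\|^2\le\frac{C_\delta}M \tag{2.6}$$

has conditional probability at least $1-\delta$. Here we take $\delta=1/2$. Small $\delta$ will be needed in Section 6.

For $d\in\mathbb R^M$, let $F(d)$ be the probability that $\mathcal G$ holds and that $\operatorname{diag}(d)+G_{\rm in}-\Sigma(0)$ has at least $n$ eigenvalues in $I$. By (2.2) and (2.3),

$$\mathbb P(\mathcal N\ge n)\ge\binom NM(1-p_0)^{N-M}\Big(\frac\Lambda{2N}\Big)^M\int_{[-M,M]^M}F\ \ge\ \Big(\frac cM\Big)^M\int_{[-M,M]^M}F. \tag{2.7}$$

We bound the integral by letting $d$ imitate the spectrum of $\tau G'$, where $G'$ is an independent copy of $G_M$. By (3.3) below, this spectrum, listed in random order, has density at most $(C/(\tau\sqrt M))^M$. Hence

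$$\int_{[-M,M]^M}F\ \ge\ (c\tau\sqrt M)^M\big[\mathbb E\,F(\operatorname{spec}\tau G')-\mathbb P(\tau\|G'\|>M)\big].$$

The last probability is at most $e^{-cM^2/\tau^2}$ by (A.3).

For $U$ orthogonal or unitary, according to $\beta$, the substitution $(G_{\rm in},W)\to(UG_{\rm in}U^*,WU^*)$ preserves both the law and the event $\mathcal G$. So $\mathbb E\,F(\operatorname{spec}\tau G')$ is the probability that $\mathcal G$ holds and that $\tau G'+G_{\rm in}-\Sigma(0)$ has at least $n$ eigenvalues in $I$.

The matrix $\tau G'+G_{\rm in}$ is distributed as $\sqrt{1+\tau^2}\,G_M$ and is independent of $(W,Y)$. By (A.4) and (2.6), this probability is at least $\frac12e^{-(\sqrt u+C\sqrt M)^2}$. This proves (2.5).

## 3 The Gaussian ensembles

### 3.1 Two Coulomb gas estimates

For real $M>0$, let $\sigma_M$ denote both the semicircle measure of mass $M$ and its density $\frac1{2\pi}\sqrt{(4M-x^2)_+}$. Its maximum is $\rho=\sqrt M/\pi$. For a measure $\mu$ put

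$$U^\mu(x)=-\int\log|x-y|\,d\mu(y),\qquad \mathcal E(\mu)=\int U^\mu d\mu,\qquad \mathcal H(\mu)=\tfrac12\int x^2d\mu+\mathcal E(\mu).$$

Recall that $x^2/4+U^{\sigma_M}(x)$ equals a constant plus $\zeta(x)$, where $\zeta=0$ on the support of $\sigma_M$ and $\zeta(x)=\frac12\int_{2\sqrt M}^{|x|}\sqrt{y^2-4M}\,dy$ outside it. Also $\mathcal H(\sigma_M)=\frac34M^2-\frac12M^2\log M$.

The eigenvalues of $G_M$, in random order, have density

$$p_M(x)=Z_M^{-1}e^{-\beta\mathcal H(x)/2},\qquad \mathcal H(x)=\tfrac12\sum_ix_i^2-\sum_{i\ne j}\log|x_i-x_j|.$$

Mehta's integral (A.5) and Stirling's formula give

$$\log Z_M=-\tfrac\beta2\mathcal H(\sigma_M)+\big(\tfrac\beta4+\tfrac12\big)M\log M+O(M). \tag{3.1}$$

We need all errors to be $O(M)$, because $M\log M$ will be of order $n^2$.

Let $\eta=M^{-1/2}$, and let $\mathcal E_\eta$ be the energy with kernel $-\log|x-y+i\eta|$. For a signed measure of mass zero with a finite logarithmic moment,

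$$\mathcal E_\eta(\mu)=\int_0^\infty e^{-\eta t}|\hat\mu(t)|^2\,\frac{dt}t. \tag{3.2}$$

On such measures $\mathcal E_\eta$ is therefore nonnegative and decreasing in $\eta$.

Put $\xi=\sum_i\delta_{x_i}$. Then

$$-\sum_{i\ne j}\log|x_i-x_j|\ge\mathcal E_\eta(\xi)+M\log\eta.$$

Regularizing the kernel lowers $U^{\sigma_M}$ by at most $\rho\int\frac12\log(1+\eta^2/y^2)\,dy=\pi\rho\eta=1$. Expanding $\mathcal E_\eta(\xi)$ around $\sigma_M$, we find

$$\mathcal H(x)\ge\mathcal H(\sigma_M)+\mathcal E_\eta(\xi-\sigma_M)+2\sum_i\zeta(x_i)-\tfrac12M\log M-2M.$$

Together with (3.1), this gives

$$p_M(x)\le\Big(\frac C{\sqrt M}\Big)^M\exp\Big[-\frac\beta2\mathcal E_\eta(\xi-\sigma_M)-\beta\sum_i\zeta(x_i)\Big]. \tag{3.3}$$

Since $\int e^{-\beta\zeta}\le C\sqrt M$, we obtain our first estimate: for all real $y$,

$$\mathbb P\big(\mathcal E_\eta(\xi-\sigma_M)\ge y\big)\le e^{CM-\beta y/2}. \tag{3.4}$$

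For the second, let $\mu$ be a positive measure of mass $M$ on $[-2\sqrt M,2\sqrt M]$, with density $\varphi\in L^{3/2}$, such that $\mu([-h,h])\ge n+2$. Then

$$-\log\Pi_M(n,h)\le\frac\beta2\big[\mathcal H(\mu)-\mathcal H(\sigma_M)\big]+\int\varphi\log\frac\varphi{\sqrt M}+CM. \tag{3.5}$$

To see this, cut $[-2\sqrt M,2\sqrt M]$ into $M$ consecutive intervals of $\mu$-mass one. Let $\ell_i$ be their lengths and $\mu_i$ the restrictions of $\mu$ to them. If each interval contains one eigenvalue, then $[-h,h]$ contains at least $n$.

By Jensen's inequality for $\bigotimes_i\mu_i$, the logarithm of the probability of this event is at least

$$\log\frac{M!}{Z_M}-\frac\beta2\Big[\mathcal H(\mu)-\sum_i\mathcal E(\mu_i)\Big]-\int\varphi\log\varphi.$$

Moreover $\sum_i\mathcal E(\mu_i)\ge-\sum_i\log\ell_i\ge M\log(\sqrt M/4)$. Inserting (3.1) gives (3.5).

### 3.2 Evaluation of the electrostatic energy

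The charge distribution of [11, 12] has an excess on $[-h,h]$ and vanishes on two adjacent intervals. For $b>h$ and $\operatorname{Im}z>0$, put

$$g(z)=\sqrt{\frac{z^2-b^2}{z^2-h^2}},\qquad w(x)=\operatorname{Re}g(x+i0),\qquad \omega=(w-1)\,dx,$$

with the principal square root. Thus $w\ge1$ for $|x|<h$, $w=0$ for $h<|x|<b$, and $0\le w\le1$ for $|x|>b$.

The function $g-1$ is $O(z^{-2})$ at infinity and has integrable singularities. By Cauchy's formula,

$$\int\frac{d\omega(y)}{y-z}=i\pi\,(g(z)-1),$$

and $\omega$ has mass zero. The potential $f(z)=-\int\log|z-y|\,d\omega(y)$ therefore vanishes at infinity, and at $z=x+iy$ it satisfies

$$\partial_xf=-\pi\operatorname{Im}g,\qquad \partial_yf=-\pi(\operatorname{Re}g-1). \tag{3.6}$$

On the real line, $f$ vanishes for $|x|\ge b$ and equals a constant $v$ on $[-h,h]$. In between,

$$f(x)=\pi\int_{|x|}^b\sqrt{\frac{b^2-y^2}{y^2-h^2}}\,dy.$$

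Let $K$ and $E$ be the complete elliptic integrals, as functions of the modulus. Put $k=h/b$ and $k'=\sqrt{1-k^2}$. Elementary substitutions give

$$v=\pi b\,[K(k')-E(k')],\qquad \gamma:=\int_{-h}^hw=2bE(k),\qquad T:=\int_{\mathbb R}f=\frac{\pi^2}2(b^2-h^2). \tag{3.7}$$

Consequently $\mathcal E(\omega)=\int f\,d\omega=\gamma v-T$. We define

$$\Psi(k)=\frac{\beta v}{2\gamma}=\frac{\pi\beta}4\,\frac{K(k')-E(k')}{E(k)}. \tag{3.8}$$

This function is continuous on $(0,1]$, and

$$\Psi(k)=\frac\beta2\Big(\log\frac4k-1\Big)+o(1)\qquad(k\to0). \tag{3.9}$$

In particular $\Psi$ is uniformly continuous as a function of $\log k$.

The function $f_\eta(x)=f(x+i\eta)$ is the Poisson integral of $f$. Since $|z^2-h^2|\ge hy$, we have $|g|\le1+b/\sqrt{hy}$. Using (3.6) and $\gamma\ge2b$, we get

$$0\le f_\eta\le v,\qquad \int f_\eta=T,\qquad f_\eta\ge v-\pi\gamma\sqrt{\eta/h}\ \text{ on }[-h,h]. \tag{3.10}$$

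Suppose now that some interval of length $2h$ contains at least $n$ eigenvalues of $G_M$. Translate $\omega$ to the centre of that interval and put $s=n/\gamma$. From $\mathcal E_\eta(\xi-\sigma_M-s\omega)\ge0$, (3.10) and $\sigma_M\le\rho$, it follows that

$$\begin{aligned}\mathcal E_\eta(\xi-\sigma_M)&\ge2s\int f_\eta\,d(\xi-\sigma_M)-s^2(\gamma v-T)\\ &\ge\frac{n^2v}\gamma+T\big[(s-\rho)^2-\rho^2\big]-2\pi n^2\sqrt{\eta/h}.\end{aligned}$$

We insert this in (3.4). For all $M\ge n$ and $b>h$, with $m=(\pi n/\gamma)^2$ and an absolute constant $C_1$,

$$-\log\Pi^*_M(n,h)\ge n^2\Psi(k)+\frac\beta4(b^2-h^2)\Big[(\sqrt M-\sqrt m)^2-M\Big]-C_1M-\frac{C_1n^{7/4}}{\sqrt h}. \tag{3.11}$$

## 4 Narrow windows: the overcrowding probability

We can now state the principal result.

**Theorem 1.** *Under the assumptions of Section 2.1, fix $L_0,C_0>0$ and put*

$$k^2=\frac{\beta L^2}{\beta L^2+16\Lambda^2\log n},\qquad m=\frac{\pi^2\beta\Lambda^2\,n^2}{(\beta L^2+16\Lambda^2\log n)\,E(k)^2}.$$

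*As $n\to\infty$, uniformly in $L_0\le L\le C_0\sqrt{\log n}$ and $N\ge n^3$,*

$$-\log\mathbb P(\mathcal N\ge n)=n^2\left[\frac{\pi\beta}4\,\frac{K(k')-E(k')}{E(k)}+o(1)\right]. \tag{4.1}$$

*The corresponding upper bound on the probability holds for all $N$.*

*Moreover, for $N\ge n^3$ and conditionally on $\mathcal N\ge n$, the number of entries of $A$ within $\lambda n\log^2n/N$ of $e_0$, divided by $m$, tends to $1$ in probability.*

For fixed $L$, (3.9) turns (4.1) into (1.2), and $m\sim\beta n^2/(4\log n)$. Since the estimates are uniform in $N$, the limit of infinite matrix size may be taken first.

The theorem also gives the decay in $n$ of the correlation functions studied in [9], integrated over a window. Let $f^{(n)}_\beta$ be the unfolded correlation function of $n$ distinct levels. Its integral over $[-L/2,L/2]^n$ is the $n$-th factorial moment of $\mathcal N$. This lies between $\mathbb P(\mathcal N\ge n)$ and $\sum_{j\ge n}j^j\,\mathbb P(\mathcal N\ge j)$. Hence, for fixed $L$ and $N\ge n^3$,

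$$-\log\int_{[-L/2,L/2]^n}f^{(n)}_\beta$$

also equals the right side of (1.2).

For the proof, set $b^2=h^2+\frac4\beta\log n$. Then $k=h/b$ and $m=(\pi n/\gamma)^2$, as in Section 3.2. In the range considered, with constants depending on $L_0$ and $C_0$,

$$b^2\asymp\log n,\qquad m\asymp\frac{n^2}{\log n},\qquad \Psi(k)=O(\log\log n). \tag{4.2}$$

### 4.1 The upper bound

In (2.4) take $R=n\log^2n$. The first term is then at most $e^{-cn^2\log n}$, which is negligible. With $\theta=\log n-3\log\log n$,

$$\frac{(2\kappa R)^M}{M!}\le\exp\big(2\kappa Re^\theta-\theta M\big)=\exp\Big(\frac{2\kappa n^2}{\log n}-\theta M\Big).$$

Apply (3.11) with $h_+$ in place of $h$, and with $b_+$ defined by

$$\frac\beta4(b_+^2-h_+^2)=\theta-C_1-1.$$

The corresponding parameters satisfy $k_+/k\to1$ and $m_+/m\to1$, so that $\Psi(k_+)=\Psi(k)+o(1)$. The $M$-th term of (2.4) is thus at most

$$\exp\Big[-n^2\Psi(k)+o(n^2)-(\theta-C_1-1)\big(\sqrt M-\sqrt{m_+}\big)^2-M\Big],$$

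uniformly in $M$. Summing over $M$ gives the upper bound in (4.1), for every $N$.

If the sum is restricted to $|M/m-1|>\varepsilon$, then by (4.2) we gain a factor $e^{-c_\varepsilon n^2}$. The conditional statement therefore follows once the lower bound is proved.

### 4.2 The lower bound

In (2.5) take $\tau=1/\log n$ and $M=\lceil(1+\tau)m\rceil$. In this subsection $g,w,f,\gamma,v,T$ are built from $h_-$ and $b_-=b/\sqrt{1+\tau^2}$. This does not change $k$.

Put $M'=M-(b_-^2-h_-^2)/4$, and let $\mu$ have density $\varphi=w\,\sigma_{M'}$. This is the three-interval distribution of [21]. The function

$$\tfrac12\big[z-\sqrt{z^2-4M'}\,g(z)\big]$$

has imaginary part $-\pi\varphi$ on the real axis and behaves as $M/z$ at infinity. It therefore equals $\int d\mu(y)/(z-y)$, and $\mu$ has mass $M$.

Let $V$ be $x^2/4+U^\mu$ minus its value at $b_-$. Then

$$V'=\tfrac12\operatorname{Re}\big[\sqrt{z^2-4M'}\,g(z)\big]_{z=x+i0}.$$

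By (3.6), $V'=\sigma_{M'}f'$ for $|x|<2\sqrt{M'}$. For larger $|x|$ it has the sign of $x$. Thus $V\ge0$ everywhere, and $V=0$ for $b_-\le|x|\le2\sqrt{M'}$.

On $[-b_-,b_-]$ both $\sigma_M$ and $\sigma_{M'}$ equal $\rho(1+O(b^2/M))$, so that $V=\rho f\,(1+O(b^2/M))$ there. Since $\zeta$ vanishes on the supports of $\mu$ and $\sigma_M$,

$$\mathcal H(\mu)-\mathcal H(\sigma_M)=\int(V+\zeta)\,d(\mu-\sigma_M)\le\rho^2(\gamma v-T)+O\big(b^2(\gamma v+T)\big). \tag{4.3}$$

The error term is at most a power of $\log n$.

Our choice of $M$ gives $\rho\gamma=n(1+\tau/2+O(\tau^2))$. Hence $\mu([-h_-,h_-])\ge n+2$ for large $n$. By (3.7) and (4.2),

$$\frac\beta2\rho^2\gamma v=(\rho\gamma)^2\Psi(k)=n^2\Psi(k)+o(n^2),\qquad \frac\beta2\rho^2T=\frac{M\log n}{1+\tau^2}=M\log n+o(n^2).$$

Finally, $\varphi\le\sqrt M\,w$, and $w\le1$ outside $[-h_-,h_-]$. Therefore

$$\int\varphi\log\frac\varphi{\sqrt M}\le2\sqrt M\int_{-h_-}^{h_-}w^{3/2}\le C\sqrt M\,b^{3/2}h^{-1/2}=o(n^2).$$

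Estimate (3.5) now gives

$$u=-\log\Pi_M(n,h_-)\le n^2\Psi(k)-M\log n+o(n^2). \tag{4.4}$$

By (4.2), $\sqrt{uM}+M=o(n^2)$ and $M^2/\tau^2\asymp n^4$. The bracket in (2.5) is thus at least $e^{-u-o(n^2)}$. The prefactor is

$$\exp[-M\log n+O(M\log\log n)]=\exp[-M\log n+o(n^2)].$$

The two terms $M\log n$ cancel, and Theorem 1 is proved. ∎

## 5 Wide windows: the return to the Poisson exponent

In a wider window it is cheaper to gather so many diagonal entries that no compression is needed.

**Theorem 2.** *Under the assumptions of Section 2.1, let $n\to\infty$ with $L^2/\log n\to\infty$ and $n/L\to\infty$. Define $m$ by $\sigma_m([-h,h])=n$, where $h=L/(2\Lambda)$. Then, uniformly in $N\ge n^3$,*

$$-\log\mathbb P(\mathcal N\ge n)=(1+o(1))\,m\log\frac nL. \tag{5.1}$$

If $L\ge4\Lambda\sqrt n$, then $m=n$ and (5.1) is the Poisson exponent. Otherwise $m>n$, and $m$ is determined by

$$n=\frac m\pi(2\psi+\sin2\psi),\qquad \psi=\arcsin\frac L{4\Lambda\sqrt m}.$$

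For $\log n\ll L^2\ll n$ the exponent is asymptotic to $\pi^2\Lambda^2(n/L)^2\log(n/L)$. Every sequence with $L$ bounded below and $n/L\to\infty$ has a subsequence covered by Theorem 1 or Theorem 2.

The proof uses three properties of the semicircle:

- $\sigma_M(x)$ is even and nonincreasing in $|x|$;
- $\sigma_M(x)/\sqrt M$ is nondecreasing in $M$;
- $\sigma_m(I)\asymp\min(m,h\sqrt m)$.

The last of these gives

$$\frac nh\asymp\frac m{\max(h,\sqrt m)},\qquad n\le m\le C\max\Big(n,\frac{n^2}{h^2}\Big),\qquad m\log n=o(n^2). \tag{5.2}$$

Put $\vartheta=\log(n/L)$ and fix a small $\varepsilon>0$.

### 5.1 The upper bound

In (2.4) take $R=20h+\sqrt m\log^3m$. Then $\log(m/R)\sim\vartheta$. Indeed, if $h\ge\sqrt m\log^3m$, the two sides differ by $O(1)$, by (5.2). Otherwise both are $\frac12\log m+O(\log\log m)$.

In particular $R=o(m)$, and the first term of (2.4) is at most $e^{-m\log^3m}$, which is negligible. The terms with $M\ge M_1=\lceil(1-\varepsilon)m\rceil$ sum to at most

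$$e^{2\kappa R}\Big(\frac{2e\kappa R}{M_1}\Big)^{M_1}=\exp\big[-(1-\varepsilon+o(1))\,m\vartheta\big].$$

Now let $n\le M<M_1$, and suppose that an interval of length $2h_+$ contains at least $n$ eigenvalues of $G_M$. Build $\omega$ from $h_+$ and $b=(1+\varepsilon/8)h_+$, centre it on that interval, and put $\phi=f_\eta/v$.

By (3.10), $0\le\phi\le1$ and $\int\phi=T/v\le2b$. Also $\phi\ge1-o(1)$ on the interval. For large $n$ we have $b\le(1+\varepsilon/4)h$, so the first two properties of the semicircle give

$$\int\phi\,d\sigma_M\le\sqrt{1-\varepsilon}\;\sigma_m([-b,b])\le\Big(1-\frac\varepsilon2\Big)\Big(1+\frac\varepsilon4\Big)n.$$

Hence $\int\phi\,d(\xi-\sigma_M)\ge\varepsilon n/5$. By the Cauchy–Schwarz inequality for $\mathcal E_\eta$,

$$\mathcal E_\eta(\xi-\sigma_M)\ge\Big(\frac{\varepsilon n}5\Big)^2\frac{v^2}{\mathcal E(\omega)}=c_\varepsilon n^2,$$

because $v^2/\mathcal E(\omega)$ depends only on $b/h_+$.

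By (3.4), these terms sum to at most $\exp(Cm-c_\varepsilon n^2)$. This is negligible by (5.2).

### 5.2 The lower bound

In (2.5) take $\tau=\varepsilon\max(1,h/\sqrt m)$ and $M=\lceil(1+3\varepsilon)^2m\rceil$. Since $1/h_-\le(1+\tau)/h$, we have $h_-\ge\min(h,2\sqrt m)/(1+2\varepsilon)$. Therefore, for large $n$,

$$\sigma_M([-h_-,h_-])\ge\sqrt{\frac Mm}\,\frac n{1+2\varepsilon}\ge n+2.$$

Estimate (3.5) with $\mu=\sigma_M$ gives $u\le CM$.

By (5.2), $\sqrt M/\tau$ is comparable to $n/(\varepsilon h)$, which tends to infinity. The bracket in (2.5) is thus at least $e^{-CM}$, and the prefactor is $\exp[-M(\vartheta+O_\varepsilon(1))]$. Letting $\varepsilon\to0$ in both bounds proves Theorem 2. ∎

## 6 The densest cluster of levels

The tail (1.2) determines how much crowding occurs in a typical sample.

**Theorem 3.** *Let $H$ be as in Section 2.1, with $\nu$ bounded. Let $J$ be a compact interval of positive length, near which $\nu$ is positive and Hölder continuous. Fix $\ell>0$, and let $\mathcal N_{\max}$ be the largest number of eigenvalues of $H$ in a subinterval of $J$ of length $\ell/N$. Then $\mathcal N_{\max}/n_N\to1$ in probability as $N\to\infty$, where*

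$$n_N=2\sqrt{\frac{\log N}{\beta\log\log\log N}}. \tag{6.1}$$

The normalization is such that $\frac\beta4n_N^2\log\log n_N\sim\log N$. Every subinterval in question lies in one of $O(N)$ fixed windows of length $2\ell/N$. The upper bound of Theorem 1 is uniform over these windows. A union bound gives $\mathbb P(\mathcal N_{\max}\ge(1+\varepsilon)n_N)\to0$.

For the converse, let $n=\lceil(1-\varepsilon)n_N\rceil$ and $h=\ell/(2\lambda)$. Choose $M$ as in Section 4.2, for the half-width $h/2$. By (4.2) and (4.4),

$$\Pi_M(n,h/2)\ge N^{-(1-\varepsilon)^2-o(1)},\qquad M\log M=o(\log N),\qquad \sqrt{\log N}=o(M). \tag{6.2}$$

In the rescaled interval $(N/\lambda)(J-e_0)$, choose at least $cN/M$ disjoint intervals $[z_r-M,z_r+M]$. Call $r$ *occupied* if its interval contains exactly $M$ of the $d_j$, all within distance $1$ of $z_r$.

As in (2.7), each $r$ is occupied with probability at least $(c/M)^M$. The number of occupied $r$ therefore has mean $\bar K=N^{1-o(1)}$. Changing one $d_j$ changes this number by at most $2$, so its variance is at most $2N$ by the Efron–Stein inequality. It exceeds $\bar K/2$ with probability tending to one.

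For occupied $r$, let $D^{(r)}$ and $G^{(r)}$ be the corresponding $M\times M$ diagonal blocks. Form $\tilde X$ by replacing every $G^{(r)}$ with an independent copy. Then $(D,\tilde X)$ has the same law as $(D,X)$.

Decompose $\tilde X-z_r$ as in Section 2.2, with $R=M$. This defines $\tilde Y_r$, $W_r$ and $\tilde\Sigma_r=W_r^*\tilde Y_r^{-1}W_r$. Call an occupied $r$ *good* if these matrices satisfy (2.6). The mean number of occupied $r$ that are not good is at most $\delta\bar K$. Hence there are at least $\bar K/4$ good $r$, with probability at least $1-4\delta-o(1)$.

Given $(D,\tilde X)$, the original blocks $G^{(r)}$ are independent copies of $G_M$. For good $r$ we have $\|D^{(r)}-z_r-\tilde\Sigma_r\|_2\le C_\delta\sqrt M$. By (A.4) and (6.2), the events

$$\#\big(D^{(r)}-z_r+G^{(r)}-\tilde\Sigma_r;\,[-h/2,h/2]\big)\ge n \tag{6.3}$$

each have conditional probability at least $N^{-(1-\varepsilon)^2-o(1)}$. They are conditionally independent. When there are $\bar K/4$ of them, at least one occurs with probability tending to one.

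It remains to return from $\tilde X$ to $X$. The block $W_r$ is the same for both matrices. Put $\Delta_r=Y_r-\tilde Y_r$. By (A.3), with probability tending to one,

$$\max_r\|\Delta_r\|\le\|X-\tilde X\|\le C\sqrt{\log N}=o(M).$$

For good $r$ we use the identity

$$Y_r^{-1}=\tilde Y_r^{-1}-\tilde Y_r^{-1}\Delta_r\big(1+\tilde Y_r^{-1}\Delta_r\big)^{-1}\tilde Y_r^{-1}.$$

With (2.6) it gives $\|Y_r^{-1}\|\le30/M$ and

$$\|\Sigma_r-\tilde\Sigma_r\|\le2\|\Delta_r\|\,\|\tilde Y_r^{-1}W_r\|^2=o(1).$$

Thus (6.3) and the left half of (2.3) imply that $X$ has at least $n$ eigenvalues in $[z_r-h,z_r+h]$. Since $\delta$ is arbitrary, Theorem 3 follows. ∎

## Appendix A: Gaussian preliminaries

Let $W$ have $M$ columns and independent standard real or complex Gaussian entries. Let $Q$ and $B$ be fixed self-adjoint matrices of the same type.

Chevet's inequality and Gaussian concentration [23] give

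$$\mathbb P\Big(\|QW\|>C\big[\|Q\|_2+\|Q\|(\sqrt M+t)\big]\Big)\le e^{-t^2},\qquad t\ge0. \tag{A.1}$$

Wick's formula gives

$$\mathbb E\|W^*BW\|_2^2\le M(\operatorname{tr}B)^2+2M^2\operatorname{tr}B^2. \tag{A.2}$$

The standard norm estimate [23] is

$$\mathbb P(\|G_M\|>t)\le e^{-ct^2},\qquad t\ge C\sqrt M. \tag{A.3}$$

If $\mathbb P(G_M\in\mathcal A)\ge e^{-u}$ for a set $\mathcal A$ of matrices, then

$$\mathbb P(G_M+B\in\mathcal A)\ge\exp\big[-(\sqrt u+\|B\|_2)^2\big]. \tag{A.4}$$

Indeed, apply Hölder's inequality, with conjugate exponents $p$ and $p'$, to the ratio of the two Gaussian densities. It gives

$$-\log\mathbb P(G_M+B\in\mathcal A)\le pu+p'\,\frac\beta4\|B\|_2^2,$$

and (A.4) follows on minimizing over $p$.

Finally, Mehta's integral [22, Section 2.5] is

$$Z_M=(2\pi)^{M/2}\Big(\frac2\beta\Big)^{M/2+\beta M(M-1)/4}\prod_{j=1}^M\frac{\Gamma(1+j\beta/2)}{\Gamma(1+\beta/2)}. \tag{A.5}$$

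## Appendix B: Properties of Dyson's Brownian motion

We use the following theorem [22, Section 4.3]. For $\beta=1,2$ and distinct initial points, the system

$$dx_i=\sqrt{2/\beta}\;d\mathsf B_i+\sum_{j\ne i}\frac{dt}{x_i-x_j}, \tag{B.1}$$

driven by independent Brownian motions $\mathsf B_i$, has a unique strong solution, and its points never collide. If $x(0)$ is the spectrum of $B$, then $x(1)$ is distributed as the spectrum of $B+G_M$.

**Proof of Lemma 1.** Start (B.1) from the entries of $D'$. Let the point $z(t)$ follow the flow

$$z(0)=0,\qquad \dot z=\sum_j\frac1{z-x_j}.$$

Put $u_i=(x_i-z)^{-1}$ and $S_r=\sum_iu_i^r$, so that $\dot z=-S_1$. Symmetrizing in $i$ and $j$ gives

$$-r\sum_{i\ne j}\frac{u_i^{r+1}}{x_i-x_j}=\frac r2\sum_{a=1}^{r+1}\big(S_aS_{r+2-a}-S_{r+2}\big).$$

In Itô's formula for $S_r$, the two products containing $S_1$ are cancelled by the motion of $z$. What remains is

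$$dS_r=-r\sqrt{\frac2\beta}\sum_iu_i^{r+1}d\mathsf B_i+\Big[\frac r2\sum_{a=2}^rS_aS_{r+2-a}+r(r+1)\Big(\frac1\beta-\frac12\Big)S_{r+2}\Big]dt. \tag{B.2}$$

Let $r$ be even. Hölder's inequality gives $|S_aS_{r+2-a}|\le S_2S_r$ for $2\le a\le r$, and clearly $S_{r+2}\le S_2S_r$. The drift in (B.2) is thus at most $r^2S_2S_r$. Consequently

$$\frac1r\log\frac{S_r(t)}{S_r(0)}\le r\int_0^tS_2\,dt'+\mathcal M_r(t), \tag{B.3}$$

where $\mathcal M_r$ is a continuous local martingale. Its quadratic variation grows at rate at most $2S_{2r+2}/S_r^2\le2\max_iu_i^2$.

Let $p$ be an even integer with $2\log R\le p\le2\log R+2$. Then $S_p(0)\le R^{2-p}\le(e/R)^p$. Let $t_*$ be the first time at which the left side of (B.3) equals $1$ for $r=2$ or $r=p$. Up to time $t_*\wedge1$ the flow is well defined, and

$$S_2\le e^2s_2,\qquad \max_i|u_i|\le S_p^{1/p}\le e^2/R. \tag{B.4}$$

For large $R$ the drift term in (B.3) is then at most $pe^2s_2\le1/2$.

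For $r=1$, the drift in (B.2) has modulus at most $|S_3|\le1/2$. The martingale part has quadratic variation rate at most $2S_4\le2e^4/R^2$.

Each of the three martingales, for $r=1,2,p$, thus has quadratic variation at most $2e^4/R^2$ at time $t_*\wedge1$. With probability at least $1-e^{-cR^2}$, all three stay in $(-\frac12,\frac12)$ up to that time. On this event $t_*>1$, and $|S_1(t)|\le|s_1|+1$ for $t\le1$. Hence $|z(1)|\le R/100+1$.

Now let $|x|\le R/20$. For large $R$ we have $|x-z(1)|\le R/(2e^2)$. By (B.4),

$$|x_i(1)-x|\ge\tfrac12|x_i(1)-z(1)|\qquad\text{for all }i.$$

This gives the first two bounds of the lemma, since $2e^2<15$. The third follows from

$$|\operatorname{tr}(Y-x)^{-1}-S_1(1)|\le2|x-z(1)|\,S_2(1)\le Rs_2.\qquad∎$$

**Proof of Lemma 2.** This is the comparison principle for spacings used in [19], and we include the argument for finite systems. The law of $B+G_M$ depends continuously on $B$ in total variation, so we may assume that $B$ has simple spectrum.

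Order the points increasingly. By (B.1), the spacing $y_i=x_{i+1}-x_i$ has drift

$$\frac2{y_i}-\sum_{j\ne i,i+1}\frac{y_i}{(x_{i+1}-x_j)(x_i-x_j)}.$$

This is a smooth function of the positive spacings, and it is nondecreasing in each $y_l$ with $l\ne i$.

Solve (B.1) twice with the same Brownian motions, starting from the spectra of $B$ and of $\varepsilon B$, where $0<\varepsilon<1$. The noise cancels in the difference $\Delta(t)$ of the two vectors of spacings. By the mean value theorem, $\dot\Delta=\mathcal J(t)\Delta$, where the matrix $\mathcal J$ is continuous in $t$ and has nonnegative off-diagonal entries. Such an equation preserves nonnegativity of all components, and $\Delta(0)\ge0$.

In this coupling every spacing of $B+G_M$ is therefore at least the corresponding spacing of $\varepsilon B+G_M$. If $n$ eigenvalues of the first matrix lie in an interval of length $2h$, the same is true of the second. Letting $\varepsilon\to0$ proves the lemma. ∎
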